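# A one-expansion proof of the extra-sample AIC formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The extra-sample AIC of van Ommen (2014) replaces AIC's penalty $2k$ by $k+\kappa_{X'}$, where $\kappa_{X'}$ depends on the test inputs. The original proof of its asymptotic unbiasedness expands the test log-likelihood and then appeals to the derivation of ordinary AIC. We prove the whole formula by one application of Taylor's theorem to a function of one real variable, using no result about AIC. Exactness for linear models follows from the same identity. Read literally, the original theorem is false: its list of regularity conditions omits two that its proof tacitly uses, and its exactness claim requires linearity. We state the two conditions and show that neither can be dropped. Given the first and the usual asymptotic covariance, the second is also necessary for the formula to hold.

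## 1 INTRODUCTION

In supervised learning, a model is a family of conditional densities $g(y\mid x,\theta)$ with $\theta\in\Theta\subseteq\mathbf R^k$. We compute the maximum likelihood estimate $\hat\theta$ from $n$ training points $(X,\mathbf Y)$, and use it to predict the outputs $\mathbf Y'$ at $n'$ test inputs $X'$. The fit to the training data gives too favourable an impression of these predictions. AIC (Akaike, 1973) corrects for this when $X'=X$. The main theorem of van Ommen (2014, Theorem 1) gives the correction for general $X'$:

$$
-2\frac n{n'}\,\mathrm E_{\mathbf Y\mid X}\,\mathrm E_{\mathbf Y'\mid X'}\log g(\mathbf Y'\mid X',\hat\theta)
=-2\,\mathrm E_{\mathbf Y\mid X}\log g(\mathbf Y\mid X,\hat\theta)+k+\kappa_{X'}+o(1). \tag{1}
$$

The left side is called the *extra-sample error*, and

$$
\kappa_{X'}=\frac n{n'}\operatorname{tr}\{I(\theta_o\mid X')\operatorname{Cov}(\hat\theta\mid X)\},
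$$

where $\theta_o$ is the true parameter and $I(\theta\mid X')$ is minus the expected Hessian of the test log-likelihood.

In this paper we give a short proof of (1). The training log-likelihood is largest at $\hat\theta$, and the expected test log-likelihood is largest at $\theta_o$. If we run them along the segment between these points *in opposite directions*, their sum has derivative zero at the start. Its total change is therefore given by a single second derivative, which contains both $k$ and $\kappa_{X'}$.

### 1.1 WHAT IS PROVED

We prove (1) for general conditional models, with nonrandom inputs, with $n'$ constant or growing, and with the finite-sample covariance in $\kappa_{X'}$. Our statement differs from the printed one in two places, and in both the printed one has counterexamples (Proposition 4).

First, the printed regularity conditions concern only the training data, and they allow the left side of (1) to be infinite. The original argument, including the AIC derivation it quotes, replaces Hessians by information matrices and takes expectations of remainder terms. Assumption 4 below is what we add to justify these two steps.

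Second, the printed theorem claims exactness for Gaussian models with fixed variance. Its proof treats only linear models, and the claim can fail for nonlinear ones. We prove it for linear models, with no added conditions.

### 1.2 CONTENTS

Section 2 states the theorem. Section 3 examines the added assumption, and nothing in it is needed to prove the theorem. Section 4 discusses earlier work and Section 5 concludes. The proofs are collected in the supplementary material, starting with that of the theorem.

## 2 THE EXTRA-SAMPLE ERROR

### 2.1 PRELIMINARIES

Outputs are independent given the inputs. The estimate $\hat\theta$ is taken to exist in $\Theta$ almost surely. Expectations are conditional on the inputs, and dependence on $n$ is suppressed. We write

$$
\ell(\theta)=\log g(\mathbf Y\mid X,\theta),\qquad
L(\theta)=\frac n{n'}\,\mathrm E\log g(\mathbf Y'\mid X',\theta),
$$

$$
\Delta=\hat\theta-\theta_o,\qquad I=I(\theta_o\mid X),\qquad I'=\frac n{n'}I(\theta_o\mid X'),
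$$

so that $\kappa_{X'}=\operatorname{tr}\{I'\operatorname{Cov}(\Delta)\}$. The first three assumptions are van Ommen's.

**Assumption 1.** *The true conditional density is $g(y\mid x,\theta_o)$.*

As in the original, we take this to include the information identity $\mathrm E\,\nabla\ell(\theta_o)\nabla\ell(\theta_o)^\top=I$. Since KL divergence is nonnegative, $\theta_o$ maximizes $L$.

**Assumption 2.** *$\mathrm E\,\ell(\theta_o)$ and $L(\theta_o)$ are finite and equal.*

**Assumption 3** is the original list of five regularity conditions, restated in the supplementary material. Apart from smoothness of $\ell$ on the open set $\Theta$, we use only its item 4 at $\theta=\theta_o$ and its item 5. These say that

$$
\mathrm E\,\Delta^\top I\Delta\to k,\qquad \sqrt n\,\Delta\xrightarrow{D}\mathcal N(0,\Sigma)\ \text{ for some }\Sigma. \tag{2}
$$

The proof concerns one random variable,

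$$
T=2[\ell(\hat\theta)-\ell(\theta_o)]+2[L(\theta_o)-L(\hat\theta)].
$$

The first bracket is what fitting gains on the training data, and the second is what it loses on the test data. Both are nonnegative, so the expected log-likelihoods in (1) are finite exactly when $T$ is integrable. By Assumption 2, the terms at $\theta_o$ cancel in expectation. Thus (1), with both sides finite, is the statement

$$
\mathrm E\,T=k+\kappa_{X'}+o(1). \tag{3}
$$

We call a sequence $V_n$ *uniformly integrable* if $\limsup_n\mathrm E\,|V_n|\mathbf 1\{|V_n|>c\}\to0$ as $c\to\infty$. Two standard facts will be used (Billingsley, 1999, Theorems 3.5 and 3.6). Let $V_n\to V$ in distribution.

- If $V_n$ is uniformly integrable, then $\mathrm E V_n\to\mathrm E V$.
- If $V_n\ge0$ and $\mathrm E V_n\to\mathrm E V<\infty$, then $V_n$ is uniformly integrable.

The theorem needs only the first.

### 2.2 MAIN RESULT

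Let $B_c$ be the open ball of radius $c/\sqrt n$ around $\theta_o$.

**Assumption 4.**

*(a) $I$ and $I'$ are $O(n)$. For each $c>0$, $L$ is twice continuously differentiable on $B_c$ for large $n$, and*

$$
\eta_c:=\frac1n\sup_{B_c}\|\nabla^2\ell+I\|+\frac1n\sup_{B_c}\|\nabla^2L+I'\|\to0\quad\text{in probability.}
$$

*(b) $T$ and $n\|\Delta\|^2$ are uniformly integrable.*

**Theorem 1** (van Ommen, 2014, with the corrections of Section 1.1). *Under Assumptions 1–4, formula (1) holds, however $n'$ depends on $n$.*

*For a Gaussian linear model with known variance that contains the true distribution, (1) holds without the $o(1)$ term, for every $X$ of full column rank and every $X'$.*

### 2.3 LINEAR MODELS WITH UNKNOWN VARIANCE

These are the models in van Ommen's experiments, so we check Assumption 4 for them. Let $\mathbf Y=X\mu+\varepsilon$ with Gaussian noise of variance $\sigma^2$. Suppose that $X^\top X/n$ has a positive definite limit and that $X'^\top X'/n'$ is bounded.

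Divided by $n$, the Hessians are affine in these two matrices, in $X^\top\varepsilon/n$ and in $\varepsilon^\top\varepsilon/n$, with coefficients continuous in $\theta$. So (a) follows from the law of large numbers.

For (b), put $v=\hat\sigma^2/\sigma^2$, so that $nv\sim\chi^2_{n-k+1}$. Substituting the Gaussian density gives

$$
T=\frac{\|X(\hat\mu-\mu)\|^2}{\sigma^2}+\frac n{n'}\frac{\|X'(\hat\mu-\mu)\|^2}{\sigma^2v}+\frac{n(v-1)^2}{v}.
$$

Each fixed moment of $\sqrt n(\hat\mu-\mu)$, $\sqrt n(v-1)$ and $1/v$ is bounded for large $n$. Hence so are the second moments of $T$ and $n\|\Delta\|^2$, which gives (b).

## 3 THE ROLE OF THE REGULARITY CONDITIONS

### 3.1 NECESSITY AND SUFFICIENCY

We say that $\hat\theta$ has the *usual asymptotic covariance* if $\Sigma$ in (2) is invertible and $I/n\to\Sigma^{-1}$. In that case, once Assumption 4(a) is granted, Theorem 1 covers every instance in which (1) is true.

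**Proposition 2.** *Under Assumptions 1–3 with the usual asymptotic covariance, $n\|\Delta\|^2$ is uniformly integrable. If Assumption 4(a) also holds, then (1) is equivalent to Assumption 4(b).*

Assumption 4 also follows from familiar conditions on a single observation.

**Proposition 3.** *Let Assumptions 1–3 hold with the usual asymptotic covariance, and let $\Theta$ be convex. Suppose that $\log g(y\mid x,\theta)$ has three continuous derivatives in $\theta$, all bounded in norm by $M(x,y)$ on $\Theta$. If $\mathrm E\,M(x,\mathbf y)^4$ is bounded over the training and test inputs, then Assumption 4 holds.*

For example, $M$ can be taken constant in linear regression with bounded design vectors and Student $t$ noise of known scale and degrees of freedom.

### 3.2 COUNTEREXAMPLES

By the *remainder* we mean $\mathrm E\,T-k-\kappa_{X'}$, the term that (1) asserts to be $o(1)$.

**Proposition 4.** *Each of the following occurs in a one-parameter model satisfying Assumptions 1–3. In the first three, the model is Gaussian with variance 1.*

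1. *Assumption 4 holds, and the remainder is $3/n$.*
2. *Assumption 4(a) holds, and the extra-sample error is infinite for all $n$.*
3. *Assumption 4 holds except for the condition on $\nabla^2L$, and the remainder tends to $-1$.*
4. *Assumption 4 holds except for the condition on $\nabla^2\ell$, we have $X'=X$, and the remainder tends to $-1/2$.*

The first example shows that a fixed Gaussian variance does not give exactness. The others show that we cannot omit uniform integrability or either Hessian condition. The last also shows that Assumptions 1–3 do not imply the ordinary AIC formula on which the original proof relies.

## 4 DISCUSSION

### 4.1 RELATION TO EARLIER DERIVATIONS

Van Ommen expands the random test log-likelihood in $k$ variables, carries the remainder through two expectations, and finally argues that it is negligible. This yields $\kappa_{X'}$. The term $k$ is quoted from the derivation of AIC (Burnham and Anderson, 2002), which requires another expansion with its own remainder. In our proof one exact identity, (4) below, replaces both expansions, and the limit is then taken for both at once. The proof also accounts for the bias of $\hat\theta$, which the original drops when it identifies $\mathrm E\,\Delta\Delta^\top$ with the covariance.

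The ingredients are classical. Splitting at $\theta_o$ and expanding each function around its own maximizer is the standard route to AIC; see Cavanaugh (1997). Our step is to reverse one of the two functions and add them before expanding. The two brackets in $T$ correspond to the overfit and accuracy loss of Findley (1993). It is also well known that rigorous bias corrections need moment bounds or uniform integrability. See Findley and Wei (2002) for autoregressions and Yonekura et al. (2018) for hidden Markov models.

### 4.2 RELATION TO OTHER CRITERIA FOR NEW INPUTS

Shimodaira (2000) derives a criterion for weighted likelihood under covariate shift with random inputs. For fixed test inputs, Kawakubo et al. (2015) and Rabinowicz and Rosset (2018) compute corrections in Gaussian linear mixed models. The result of Rabinowicz and Rosset includes the exact part of Theorem 1. These computations rely on linearity and do not give (1) for general models.

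## 5 CONCLUSIONS AND FUTURE WORK

Both terms of the penalty $k+\kappa_{X'}$ come from one second derivative along the segment from $\theta_o$ to $\hat\theta$. This gives a single argument for the asymptotic and exact forms of the theorem, and it shows where regularity is needed.

Assumption 4(a) cannot be omitted, but we do not claim that it is the weakest condition of its kind. It would be useful to know how fast $I'/n$ may grow in a nonlinear model before (1) fails.

## SUPPLEMENTARY MATERIAL

**Assumption 3** (van Ommen, 2014, after Shibata, 1989). *The following hold for large $n$.*

1. *$\Theta$ is open, and $\ell$ is almost surely twice continuously differentiable on it.*
2. *$\nabla\ell(\theta)$ and $\nabla^2\ell(\theta)$ are integrable.*
3. *$\theta_o$ is the only zero of $\mathrm E\,\nabla\ell$. For each $\epsilon>0$, $\inf_{\|\theta-\theta_o\|>\epsilon}[\ell(\theta_o)-\ell(\theta)]\to\infty$ almost surely.*
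4. *$I(\theta\mid X)=-\mathrm E\,\nabla^2\ell(\theta)$ and $J=\mathrm E\,\nabla\ell(\theta_o)\nabla\ell(\theta_o)^\top$ are continuous and positive definite. For each $\epsilon>0$ there is a $\delta>0$ such that eventually*
$$
\sup_{\|\theta-\theta_o\|<\delta}\big|\mathrm E\,\Delta^\top I(\theta\mid X)\Delta-\operatorname{tr}(JI^{-1})\big|<\epsilon.
$$
5. *$\sqrt n\,\Delta$ converges in distribution to $\mathcal N(0,\Sigma)$ for some $\Sigma$.*

### Proof of Theorem 1

We prove (3). Whenever $\ell$ and $L$ are twice continuously differentiable on an open convex set containing $\theta_o$ and $\hat\theta$, put

$$
\varphi(t)=-\ell(\hat\theta-t\Delta)-L(\theta_o+t\Delta).
$$

Both terms are smallest at $t=0$, so $\varphi'(0)=0$. By Taylor's theorem, for some $\tau\in(0,1)$,

$$
T=2[\varphi(1)-\varphi(0)]=\varphi''(\tau)
=-\Delta^\top\big[\nabla^2\ell(\hat\theta-\tau\Delta)+\nabla^2L(\theta_o+\tau\Delta)\big]\Delta. \tag{4}
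$$

We compare this with $Q=\Delta^\top(I+I')\Delta$, whose mean is

$$
\mathrm E\,Q=\mathrm E\,\Delta^\top I\Delta+\kappa_{X'}+(\mathrm E\Delta)^\top I'(\mathrm E\Delta). \tag{5}
$$

*Linear model with known variance.* Assumption 2 holds because the noise distribution does not depend on the input. The Hessians are the constants $-I$ and $-I'$, so $T=Q$. Since $\Delta\sim\mathcal N(0,I^{-1})$, the right side of (5) is exactly $k+\kappa_{X'}$.

*General model.* Fix $c$. For large $n$, (4) gives $|T-Q|\le c^2\eta_c$ on the event $\sqrt n\|\Delta\|<c$. As $\sqrt n\,\Delta$ is tight by (2), it follows that $T-Q\to0$ in probability. By Assumption 4, $T$, $Q$ and $\sqrt n\,\Delta$ are uniformly integrable. Hence $\mathrm E(T-Q)\to0$, and (2) gives $\sqrt n\,\mathrm E\Delta\to0$. In (5), the first term tends to $k$ by (2), and the last tends to 0 because $I'=O(n)$. So $\mathrm E\,T=k+\kappa_{X'}+o(1)$. ∎

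### Proof of Proposition 2

By (2) and $I/n\to\Sigma^{-1}$, the nonnegative variable $\Delta^\top I\Delta$ converges in distribution to $\chi^2_k$, and its mean tends to $k$. It is therefore uniformly integrable. So is $n\|\Delta\|^2$, which is eventually at most a constant multiple of it.

Now add Assumption 4(a). Theorem 1 shows that 4(b) implies (1). For the converse, note that its proof established three facts without using integrability of $T$: $Q$ is uniformly integrable, $T-Q\to0$ in probability, and $\mathrm E\,Q=k+\kappa_{X'}+o(1)$. Since $T\ge0$, the negative part of $T-Q$ is at most $|Q|$, so its mean tends to 0. Thus

$$
\mathrm E\,T-k-\kappa_{X'}=\mathrm E\,|T-Q|+o(1).
$$

If (1) holds, then $\mathrm E\,|T-Q|\to0$, and $T=Q+(T-Q)$ is uniformly integrable. ∎

### Proof of Proposition 3

Let $C$ bound $\mathrm E\,M(x,\mathbf y)$ over the inputs. Put $\bar M=\frac1n\sum_iM(x_i,\mathbf y_i)$ and $w=\bar M-\mathrm E\bar M$. By independence, $\mathrm E\,w^4=O(n^{-2})$.

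(a) We have $\|I\|,\|I'\|\le Cn$. By dominated convergence, $L$ may be differentiated under the expectation, so $\nabla^2L(\theta_o)=-I'$. The first three derivatives of $L$ are bounded by $Cn$, and those of $\ell$ by $\bar Mn$. Also, $\nabla^2\ell(\theta_o)+I$ is a sum of $n$ independent centred terms with bounded variances, so it is $O_P(\sqrt n)$. Hence $\eta_c\le(\bar M+C)c/\sqrt n+O_P(n^{-1/2})\to0$ in probability.

(b) If $w\le1$, then (4) gives $T\le(2C+1)n\|\Delta\|^2$. If $w>1$, the bounds on the first derivatives give $T\le2(\bar M+C)n\|\Delta\|\le2(2C+1)nw^2\|\Delta\|$. In both cases

$$
T\le(2C+1)\big(n\|\Delta\|^2+nw^4\big).
$$

Here $n\|\Delta\|^2$ is uniformly integrable by Proposition 2, and $\mathrm E\,nw^4\to0$. ∎

### Proof of Proposition 4

Throughout, $\Theta=\mathbf R$ and $\theta_o=0$.

For the first three examples, let $\mathbf y\sim\mathcal N(f_\theta(x),1)$ with $f_0\equiv0$ and $f_\theta(0)=\theta$, and let all training inputs be 0. Training is then estimation of a normal mean. So $\hat\theta\sim\mathcal N(0,1/n)$ and $I(\theta\mid X)=J=n$, and Assumptions 1–3 hold. Moreover,

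$$
T=n\hat\theta^2+\frac n{n'}\sum_jf_{\hat\theta}(x'_j)^2,\qquad
\kappa_{X'}=\frac1{n'}\sum_j\big(\partial_\theta f_\theta(x'_j)\big|_{\theta=0}\big)^2.
$$

*Example 1.* Take the single test input 1, with $f_\theta(1)=\theta^2$. Then $\kappa_{X'}=0$ and $\mathrm E\,T=1+3/n$. Assumption 4(a) holds because $L/n$ is a fixed smooth function, and 4(b) holds because the second moments are bounded.

*Example 2.* Take $f_\theta(1)=\theta e^{\theta^4}$ instead. Assumption 4(a) holds as before, but $\mathrm E\,f_{\hat\theta}(1)^2=\infty$ for every $n$.

*Example 3.* Take $n'=n$, $x'_j=j$ and $f_\theta(x)=\sin(x\theta)/x$. Then $I'=n$, $\kappa_{X'}=1$, and

$$
T=n\hat\theta^2+\sum_{j\le n}j^{-2}\sin^2(j\hat\theta).
$$

The sum is at most $\pi^2/6$, so 4(b) holds. Its mean is at most $\sum_j\min(n^{-1},j^{-2})\to0$. Thus $\mathrm E\,T\to1$, while $k+\kappa_{X'}=2$.

*Example 4.* For an input $x\in(0,\frac12)$, the output is an independent pair $(u,b)$, with $u\sim\mathcal N(\theta,1)$ and

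$$
P_\theta(b=0)=(1-2x)e^{-\theta^2/2},\qquad
P_\theta(b=\pm1)=x\,e^{\pm s(\theta)-\theta^2/(2x)}.
$$

These probabilities sum to one when

$$
\cosh s(\theta)=e^{\theta^2/(2x)}\,\frac{1-(1-2x)e^{-\theta^2/2}}{2x}.
$$

The right side has the form $1+\theta^2q(\theta)$ with $q$ analytic and positive, so $s=2\operatorname{arsinh}(\theta\sqrt{q/2})$ is a smooth solution. The information identity holds because $u$ is Gaussian and $b$ takes finitely many values, with smooth positive probabilities.

Take $x_i=4^{-i}$ and $X'=X$. The terms $\pm s$ cancel in expectation, so $L=\mathrm E\,\ell$ is exactly quadratic with its maximum at 0, and

$$
I(\theta\mid X)=I=I'=\sum_{i\le n}(4-2x_i)=4n+O(1).
$$

Let $R$ be the sum of $\log(1/x_i)$ over all $i\ge1$ with $b_i\ne0$. Then $\mathrm E R=\sum_i2x_i\log(1/x_i)<\infty$. Writing $\bar u$ for the mean of $u_1,\dots,u_n$, we have

$$
\ell(\theta)-\ell(0)\le n\bar u\theta-\tfrac12n\theta^2+R\le n\bar u^2+R-\tfrac14n\theta^2.
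$$

This gives the existence of $\hat\theta$ and item 3 of Assumption 3. It also shows that $\ell(\hat\theta)-\ell(0)$ and $n\hat\theta^2/4$ both lie between 0 and $n\bar u^2+R$. Hence $\hat\theta\to0$ almost surely, and since $n\bar u^2\sim\chi_1^2$, Assumption 4(b) holds.

Almost surely only finitely many $b_i$ are nonzero. So for large $n$,

$$
\ell(\theta)-\ell(0)=n\bar u\theta-n\theta^2+\rho(\theta),
$$

where the smooth random function $\rho$ does not depend on $n$ and $\rho(0)=0$. Setting the derivative to zero gives $\hat\theta=\bar u/2+O(1/n)$ almost surely. Therefore

$$
\sqrt n\,\hat\theta\xrightarrow{D}\mathcal N(0,\tfrac14),\qquad T=\tfrac32n\bar u^2+o_P(1).
$$

By uniform integrability, $I\,\mathrm E\hat\theta^2\to1$, which completes the verification of Assumption 3. For the same reason $\kappa_{X'}\to1$ and $\mathrm E\,T\to3/2$, so the remainder tends to $-1/2$. ∎
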